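# Infima and Suprema in the Degrees of Inferability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning power orders the recursively enumerable oracles in essentially the same way as computing power. We ask whether infima agree as well, and show that no nontrivial infimum survives: r.e. oracles of incomparable learning power never have an infimum in the $EX$-, $BC$-, $LIMEX$-, $Team$- or $TxtEx$-degrees. The proof yields, for each $n\geq 1$, two low oracles with exactly $n$ minimal upper bounds in the $EX$-degrees. It also shows that none of these structures is an upper semilattice. For $EX$ this solves a problem of Kummer and Stephan.

## 1 Introduction

An oracle $A$ lies below an oracle $B$ in the degrees of inferability if every class that can be learned with the help of $A$ can be learned with the help of $B$. Adleman and Blum [1] determined the greatest $EX$-degree, and Slaman and Solovay [15] the least one; see [7] for other criteria. Kummer and Stephan [10] studied the degrees in between. For r.e. $E$ and arbitrary $D$ they proved that $EX[E]\subseteq EX[D]$ iff $E\leq_T D$ or $D$ is high. Thus the r.e. Turing degrees reappear inside the $EX$-degrees, with the high ones identified, and $E\oplus F$ remains the supremum of r.e. sets $E$ and $F$.

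We ask the dual question, which does not seem to have been considered. *Which r.e. oracles have an infimum in the degrees of inferability?* For example, Lachlan [11] and Yates [18] constructed nonrecursive r.e. sets whose only common Turing lower bounds are recursive. Is every oracle that learns no more than either of them useless for learning? The theorem just quoted does not tell us, since it describes only the oracles above an r.e. set.

The closest results are again in [10]. Any two nontrivial oracles share a class which is not in $EX$ [10, Theorem 9.12]. But they need not share a nontrivial *oracle*: a low nonrecursive r.e. set and a 2-generic set form a minimal pair of $EX$-degrees [10, Lemma 9.9]. For reducibilities based on prefix-free complexity, Barmpalias [2, 3] showed that r.e. sets form no minimal pairs.

Our answer is that finitely many r.e. oracles have an infimum only if one of them is below all the others. The reason is that having *one* of two r.e. oracles amounts to having *both* of two other oracles. For any r.e. sets $E,F$ we construct low sets $A,B$ such that, for all $D$,

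$$EX[A]\cup EX[B]\subseteq EX[D]\quad\Longleftrightarrow\quad EX[E]\subseteq EX[D]\ \text{ or }\ EX[F]\subseteq EX[D].$$

If $E$ and $F$ have incomparable $EX$-degrees, then no degree lies above $A,B$ and below $E,F$. So $E,F$ have no infimum and $A,B$ have no supremum. This settles the question, raised in [10, Section 13], whether the $EX$-degrees form an upper semilattice.

The same sets work for $BC$-, $LIMEX$- and $Team$-inference and for language learning from text. Learning from informant is different: there we show that minimal pairs of r.e. oracles exist.

## 2 Definitions and notation

**Notation 2.1** Strings are finite sequences of natural numbers. We write $\sigma\preceq\tau$ if $\sigma$ is an initial segment of the string or function $\tau$, and $f\restriction x$ for the initial segment of length $x$. A string or function *meets* a set $W$ of strings if one of its initial segments is in $W$. The $e$-th r.e. set, of numbers or of strings, is $W_e$. A total function serves as an oracle through its graph, and we assume $\langle x,y\rangle\geq x$.

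$K$ is the halting problem. A set $D$ is *high* if $K'\leq_T D'$, *low* if $D'\leq_T K$, and *superlow* if $D'\leq_{tt}K$. It is *DNR* if it computes a total function $f$ such that $f(x)\neq\varphi_x(x)$ whenever $\varphi_x(x)$ is defined.

We say that $D$ *bounds* a total function $b$ if some total $D$-recursive function dominates $b$. The function $b$ is *approximable from below* if $\{\langle x,v\rangle:v<b(x)\}$ is r.e. For other recursion theoretic notions see [16].

**Definition 2.2** For an r.e. set $E$ with a fixed recursive enumeration, let

$$m_E(x,s)=\min\{t:E_t\restriction x=E_s\restriction x\},\qquad m_E(x)=\lim_s m_E(x,s).$$

The function $m_E(x,s)$ is nondecreasing in both arguments and is at most $s$. It equals $s$ if $E\restriction x$ changes at stage $s$, and it keeps its previous value otherwise. Clearly $m_E\leq_T E$.

**Definition 2.3** [6, 7, 10] A learner $M^A$ is an oracle machine, total for every oracle, that reads the initial segments of a total recursive function $f$ and outputs indices.

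- It $EX$-infers $f$ if its outputs converge to a program for $f$.
- For $EX^p$ and $EX^*$ the final program may have at most $p$, respectively finitely many, errors.
- For $LIMEX$ the outputs converge to a $K$-recursive program for $f$.
- It $BC$-infers $f$ if almost all outputs are programs for $f$.
- For $[1,p]EX$ and $[1,p]BC$ there are $p$ learners, at least one of which must succeed on $f$.

We call these the *function criteria*. A *text* for an r.e. set $L$ is an infinite sequence over $L\cup\{\star\}$ in which every element of $L$ occurs. A learner $TxtEx$-infers $L$ if it converges to an r.e. index of $L$ on every text for $L$. It $InfEx$-infers $L$ if it does so on the characteristic function of $L$.

In each case $I[A]$ denotes the collection of all classes inferable under the criterion $I$ with oracle $A$. We write $A\leq_I B$ for $I[A]\subseteq I[B]$. The equivalence classes of $\leq_I$ are the *$I$-degrees*.

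From now on, $I$ stands for a function criterion or for $TxtEx$. The criterion $InfEx$ is treated separately in Section 8.

**Definition 2.4** Every set is *$TxtEx$-ordinary*. A set is *$EX$-ordinary* if it is not high. For each remaining criterion $I$, a set is *$I$-ordinary* if it is neither high nor DNR.

## 3 Summary of facts and previous results

Turing reducibility implies $\leq_I$. Every function criterion satisfies $EX[D]\subseteq I[D]$. Except for $LIMEX$, it also satisfies $I[D]\subseteq[1,p]BC[D]$ for some $p$, since the inclusion $EX^*\subseteq BC$ of [6] relativizes. We use the following results.

- A high oracle $EX$-infers the class of all total recursive functions [1]. So it has the greatest degree for every function criterion.
- If $EX[A]\subseteq EX[D]$, then any family of total recursive functions dominated by a single $A$-recursive function is also dominated by a single $D$-recursive function [10, Corollary 9.5].
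- If $M^A$ $TxtEx$-infers $L$, then there is a *stabilizing* string, i.e., some $\sigma\in(L\cup\{\star\})^*$ with $M^A(\sigma\tau)=M^A(\sigma)$ for all $\tau\in(L\cup\{\star\})^*$. For every such string, $M^A(\sigma)$ is an index of $L$ [4, 13].
- An r.e. set which is DNR is Turing complete (Arslanov). Every r.e. set is Turing equivalent to the join of two low r.e. sets (Sacks). There are infinitely many pairwise incomparable low r.e. degrees. See [16].

**Fact H** (Martin; see [16, XI.1.3]): *If $D$ is not high, then every total $D$-recursive function is exceeded infinitely often by some increasing recursive function.*

**Fact G** (Rupprecht [14]; combine [5, Theorem 4.2] with [9, Theorem 5.1]): *Let $D$ be neither high nor DNR. For every uniformly $D$-r.e. sequence of dense sets of strings, some total recursive function meets all of them.*

Here a set is dense if every string has an extension in it. We also need an elementary observation.

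**Lemma 3.1** *If $E_1,\dots,E_n$ are r.e. and $D$ bounds $\min_k m_{E_k}$, then $E_k\leq_T D$ for some $k$.*

**Proof:** Let $g\leq_T D$ dominate the minimum. The sets

$$X_k=\{x: m_{E_1}(x)>g(x),\ \dots,\ m_{E_k}(x)>g(x)\}$$

are r.e. in $D$. We have $X_0=\omega$, and $X_n$ is finite. Take the least $k$ for which $X_k$ is finite. Then $E_k\restriction x=E_{k,g(x)}\restriction x$ for almost all $x$ in the infinite $D$-r.e. set $X_{k-1}$. Hence $E_k\leq_T D$. ∎

## 4 Technical summary

**Infima.** Finitely many r.e. sets have an infimum in the $I$-degrees iff one of them is $I$-below all the others (Theorem 7.2). In particular, no two r.e. sets form a minimal pair.

**Upper bounds of pairs.** Let $E_1,\dots,E_n$ be r.e., and let them be low if $n\geq3$. In the $EX$- and $TxtEx$-degrees, the union of their upper cones is exactly the set of upper bounds of a pair of low sets (Theorem 7.1).

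**Suprema.** For each $n\geq 1$, some pair of low sets has exactly $n$ minimal upper bounds in the $EX$- and $TxtEx$-degrees, and at least $n$ for every other function criterion. None of these structures is an upper semilattice (Theorem 7.3).

**Learning from informant.** If $E$ is r.e. and superlow, then $A\leq_{InfEx}E$ iff $A\leq_T E$ (Theorem 8.1). Hence some r.e. sets do form a minimal pair of $InfEx$-degrees.

## 5 A sufficient and a necessary condition for inclusion

We first need a way to place an oracle below $D$ without making it recursive in $D$. The following notion is a variant of Haught's $\Sigma_1$-correct approximations [8], which were applied to the trivial inference degrees in [10, Section 6]. For $EX$, the lemma after it is close to one direction of [10, Theorem 9.4].

**Definition 5.1** Let $a=\lim_t a_t$ be a recursive approximation of a total function. A total function $g$ with $g(\ell)\geq\ell$ is a *$\Sigma_1$-modulus* of this approximation if the following holds. For every r.e. set $W$ of strings that $a$ does not meet, there are only finitely many $\ell$ such that $a_t\restriction\ell$ meets $W$ for some $t\geq g(\ell)$.

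**Lemma 5.2** *If a recursive approximation of $a$ has a $\Sigma_1$-modulus $g\leq_T D$, then $a\leq_I D$.*

**Proof:** Let $M^a$ be a learner. By delaying its outputs we may assume that, for every oracle, the computation on input $\sigma$ queries only numbers below $|\sigma|$. Then $M^\alpha(\sigma)$ makes sense for all strings $\alpha$ with $|\alpha|\geq|\sigma|$. Put $\alpha_\ell=a_{g(\ell)}\restriction\ell$. This sequence is $D$-recursive and converges pointwise to $a$.

(a) *$EX$, $EX^p$, $EX^*$ and $LIMEX$.* Let $N^D(f\restriction\ell)=M^{\alpha_\ell}(f\restriction\ell)$. Suppose that $f$ is recursive and $M^a(f\restriction\ell)=e$ for all $\ell\geq\ell_0$. Then $a$ does not meet the recursive set

$$\{\alpha:|\alpha|\geq\ell_0\ \wedge\ M^\alpha(f\restriction|\alpha|)\neq e\}.$$

So only finitely many $\alpha_\ell$ belong to it, and $N^D$ also converges to $e$.

(b) *$BC$.* Write $e(\alpha)=M^\alpha(f\restriction|\alpha|)$. On input $f\restriction\ell$, the new learner outputs the following program: given $x$, search for some $t\geq g(\ell)$ such that $\varphi_{e(a_t\restriction\ell)}(x)$ converges, and return the first value found.

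Suppose that $M^a$ is correct on $f$ from $\ell_0$ on. For $\ell\geq\ell_0$ the new program is total, because $a_t\restriction\ell=a\restriction\ell$ for large $t$. Moreover, $a$ does not meet the r.e. set

$$\{\alpha:|\alpha|\geq\ell_0\ \wedge\ (\exists x)[\varphi_{e(\alpha)}(x)\!\downarrow\,\neq f(x)]\}.$$

Hence, for almost all $\ell$, the search can find only correct values.

(c) *Teams.* Apply (a) or (b) to each member.

(d) *$TxtEx$.* After $\ell$ items of a text, let $F$ consist of $\star$ and the numbers seen so far. Find the $\sigma\in F^*$ of least code such that $|\sigma|\leq\ell$ and $M^{\alpha_\ell}(\sigma\tau)=M^{\alpha_\ell}(\sigma)$ for all $\tau\in F^*$ with $|\sigma\tau|\leq\ell$. Output $M^{\alpha_\ell}(\sigma)$.

Suppose that $M^a$ infers $L$, and let $\sigma_0$ be the least stabilizing string. On a text for $L$, every smaller string is eventually rejected for good, since $\alpha_\ell$ converges to $a$. The set

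$$\{\alpha:(\exists\tau\in(L\cup\{\star\})^*)[\,|\sigma_0\tau|\leq|\alpha|\ \wedge\ M^\alpha(\sigma_0\tau)\neq M^a(\sigma_0)]\}$$

is r.e. and is not met by $a$. So for almost all $\ell$ the learner selects $\sigma_0$ and outputs $M^a(\sigma_0)$. ∎

The necessary condition is a separation property. Its proof adapts the self-describing classes and mindchange conditions of [10, Theorems 6.5, 7.1] and the languages of [13, Lemma 4.2.1C].

**Lemma 5.3** *Assume one of the following:*

(1) *$TxtEx[A]\subseteq TxtEx[D]$;*

(2) *$EX[A]\subseteq I[D]$ for a function criterion $I$, and $D$ is neither high nor DNR.*

*If $X\leq_T A$ and $Y$ is an r.e. set disjoint from $X$, then some $D$-r.e. set contains $X$ and is disjoint from $Y$.*

**Proof:** (1) The class $\{Y\}\cup\{Y\cup\{x\}:x\in X\}$ is in $TxtEx[A]$. Let $M^D$ infer it, and let $\sigma$ be stabilizing for $Y$. The required set is

$$\{x:(\exists\tau\in(Y\cup\{x,\star\})^*)[M^D(\sigma\tau)\neq M^D(\sigma)]\}.$$

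(2) By moving $X$ and $Y$ into the odd numbers and then enlarging $Y$, we may assume that $Y$ contains all even numbers. Let $S$ consist of all total functions of the form

$$\varphi_e=\sigma\cdot x\cdot(2e)\cdot f,\qquad \sigma\text{ any string},\quad x\in X,\quad f\in Y^\omega.$$

Then $S\in EX[A]$: the learner outputs half of the entry that follows the last entry from $X$. So $S$ is inferred by a $BC$-team $M_1^D,\dots,M_p^D$ or by a single $LIMEX$-learner $M_1^D$. For $\sigma\preceq\tau$ define $mc_i(\sigma,\tau)$ as follows.

- For $BC$: there are $\eta$ with $\sigma\preceq\eta\preceq\tau$ and $y<|\tau|$ such that $\varphi_{M_i^D(\eta)}(y)\!\downarrow\,\neq\tau(y)$.
- For $LIMEX$: $M_i^D$ is not constant on the strings $\eta$ with $\sigma\preceq\eta\preceq\tau$.

This relation is r.e. in $D$, and it persists when $\sigma$ is shortened. Call $i$ *locked at* $\sigma$ if $mc_i(\sigma,\sigma\tau)$ fails for all $\tau\in Y^*$. In that case $i$ is locked at every string in $\sigma Y^*$, and $M_i^D$ infers at most one function in $\sigma Y^\omega$. For $LIMEX$ the latter is clear. For $BC$ it infers none, since a total conjecture could be contradicted by appending a suitable even number.

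Choose $\sigma$ such that the set $L$ of indices locked at $\sigma$ has the largest possible size. Let

$$U=\{x:(\exists i\in L)(\exists\tau\in Y^*)[mc_i(\sigma,\sigma x\tau)]\}.$$

Then $U$ is r.e. in $D$ and disjoint from $Y$. Suppose that some $x\in X$ is not in $U$. Every $i\in L$ is then locked at every string in $\sigma xY^*$. By maximality, no $i\notin L$ is locked at any such string. Therefore, for $i\notin L$ and all $e,z$, the set

$$\{\tau\in Y^*:(\exists\rho\preceq\sigma x(2e)\tau)[\,|\rho|\geq z\ \wedge\ mc_i(\rho,\sigma x(2e)\tau)]\}$$

is dense in $Y^*$. These sets are uniformly r.e. in $D$. Identify $Y$ with $\omega$ by a recursive one-one enumeration. Fact G gives a recursive $f\in Y^\omega$ that meets all of them. So no machine with index outside $L$ infers any of the functions $\sigma x(2e)f$.

By the recursion theorem, infinitely many $e$ satisfy $\varphi_e=\sigma x(2e)f$. These functions are distinct members of $S$, and the machines with index in $L$ infer at most $|L|$ of them. This contradiction shows that $X\subseteq U$. ∎

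**Lemma 5.4** *Let $A\leq_I D$, where $D$ is $I$-ordinary. If $b$ is approximable from below and $A$ bounds $b$, then $D$ bounds $b$.*

**Proof:** Choose $a\leq_T A$ with $a(x)\geq b(x)$ for all $x$. If $I\neq EX$, apply Lemma 5.3 to the graph $X$ of $a$ and to $Y=\{\langle x,v\rangle:v<b(x)\}$. Given $x$, the first pair $\langle x,v\rangle$ to appear in the separating set satisfies $v\geq b(x)$.

For $I=EX$ we use the argument of [10, Corollary 9.6]. Let $b(x,s)$ be a recursive approximation of $b$, nondecreasing in $s$. The function $a$ dominates all functions $\lambda x.\,b(x,H(x))$ with $H$ recursive. By [10, Corollary 9.5], so does some $g\leq_T D$.

Suppose that $g$ does not dominate $b$. Then $D$ can find, for every $x$, a stage $G(x)$ such that $b(y,G(x))>g(y)$ for some $y\geq x$. By Fact H, an increasing recursive $H$ exceeds $G$ infinitely often. But then $b(y,H(y))>g(y)$ for infinitely many $y$, a contradiction. ∎

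**Lemma 5.5** *If $E$ is r.e. and not high, then every $C\leq_I E$ is $I$-ordinary.*

**Proof:** We may assume that $I$ is a function criterion. By Arslanov's theorem, $E$ is not DNR. We claim that no set $A$ with $EX[A]\subseteq I[E]$ is DNR. Otherwise apply Lemma 5.3 to the graph $X$ of an $A$-recursive diagonally nonrecursive function and to $Y=\{\langle x,\varphi_x(x)\rangle:x\in K\}$. From the separating set, $E$ would compute a diagonally nonrecursive function.

Taking $A=C$ shows that $C$ is not DNR. If $C$ were high, we could take $A=K$, which is DNR. ∎

## 6 The construction of the pair

In this section $E_1,\dots,E_n$ are r.e. sets, $n\geq1$. Write $m_k=m_{E_k}$ and

$$h(x,s)=\min_k m_k(x,s),\qquad d(x,s)=\max_k m_k(x,s),\qquad h(x)=\min_k m_k(x).$$

**Theorem 6.1** *Let $E_1,\dots,E_n$ be pairwise Turing incomparable, and low if $n\geq3$. There are low functions $a^0,a^1$ with recursive approximations, and functions $b^0,b^1$ approximable from below, such that:*

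(1) *for each $k$, the function $\lambda\ell.\max(\ell,m_k(\ell))$ is a $\Sigma_1$-modulus of both approximations;*

(2) *$b^0\leq a^0$, $b^1\leq a^1$ and $\max(b^0,b^1)\geq h$.*

**Proof:** We refer to $a^0$ and $a^1$ as the two *sides*. By default, both have the value $d(x,s)$ at argument $x$ and stage $s$. Requirement $j=2e+i$ tries to make $a^i$ meet $W_e$, by returning to an earlier approximation and keeping it. The values so kept may be too small. The other side then has to secure (2) alone, much as in the Sacks Splitting Theorem. (Compare also Wu's splitting of an r.e. degree into two 1-generic degrees [17].)

The difficulty is that any approximation from stage $h(x)$ on may be consulted by a learner, so all of them have to respect the bound $b^i(x)$. Once one side has fallen below the current value of $m_k(x)$, we therefore forbid the other side to do so until $E_k\restriction x$ changes again. The incomparability of the $E_k$ will supply the necessary changes.

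The construction has a recursive set $Z\subseteq\omega\times\omega$ as a parameter. It is empty if $n\leq2$, and will be specified later if $n\geq3$.

We maintain numbers $0=r_0<r_1<\cdots$ and call $[r_j,r_{j+1})$ the *zone* of requirement $j$. Requirement $j$ may also hold a string $\sigma_j$. The following definitions refer to the values at the beginning of stage $s>0$.

Side $i$ is *clean for $(k,x)$ at stage $s$* if

$$a^i_u(x)\geq m_k(x,s)\quad\text{for all }u\text{ with }m_k(x,s)\leq u<s.$$

Note that both sides are clean if $m_k(x,s)=s$.

A pair $(\ell,t)$ with $r_j\leq\ell\leq t<s$ is *available* to $j=2e+i$ at stage $s$ if:

(A1) $h(\ell,s)\leq t$;

(A2) $a^i_t\restriction\ell$ meets $W_{e,s}$, and $a^i_t\restriction r_j=a^i_{s-1}\restriction r_j$;

(A3) for every $k$ and every $x\in[r_j,\ell)$, either $m_k(x,s)\leq t$ or side $1-i$ is clean for $(k,x)$ at stage $s$.

Requirement $j$ is *satisfied* at stage $s$ if $\sigma_j$ is defined and $\sigma_j\preceq a^i_{s-1}$. It *requires attention* if $j<s$, it is not satisfied, and either some pair is available to it or $(j,s)\in Z$.

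**Construction**

*Stage 0:* For all $j$, let $r_j=j$ and let $\sigma_j$ be undefined. Let $a^0_0(x)=a^1_0(x)=0$ for all $x$.

*Stage $s>0$:*

1. If some requirement requires attention, then the least such $j=2e+i$ *acts*:
   - If a pair is available to $j$, it *adopts* the least such pair $(\ell,t)$ by setting $\sigma_j=a^i_t\restriction\ell$.
   - In any case, for all $j'>j$, it makes $\sigma_{j'}$ undefined and sets $r_{j'}=s+j'$.
2. For each $x$, let $j$ be the requirement whose zone now contains $x$. For $i=0,1$ put

$$a^i_s(x)=\begin{cases}\sigma_j(x)&\text{if }j\equiv i \pmod 2\text{ and }\sigma_j(x)\text{ is defined;}\\ d(x,s)&\text{otherwise.}\end{cases}$$

**End of construction**

**Verification:** At every argument and stage, at least one side has the value $d(x,s)$. Also $|\sigma_j|\leq r_{j+1}$ whenever $\sigma_j$ is defined. Hence, for $s>0$, one of the following holds:

(α) $a^i_s(x)=d(x,s)$;

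(β) $a^i_s(x)=a^i_{s-1}(x)$;

(γ) $a^i_s(x)=a^i_t(x)$, where a requirement $j$ of side $i$ adopts $(\ell,t)$ at stage $s$ and $r_j\leq x<\ell$.

By induction, $a^i_s(x)\leq d(x,s)$. Define

$$b^i(x,s)=\min\{a^i_t(x):h(x,s)\leq t\leq s\}.$$

**Lemma 6.2** *The function $b^i(x,s)$ is nondecreasing in $s$, and $\max(b^0(x,s),b^1(x,s))\geq h(x,s)$.*

**Proof:** Since $h(x,s)$ is nondecreasing in $s$, the first assertion follows if $a^i_s(x)\geq b^i(x,s-1)$. In cases (α) and (β) we have $a^i_s(x)\geq a^i_{s-1}(x)\geq b^i(x,s-1)$. In case (γ), condition (A1) gives $h(x,s-1)\leq t\leq s-1$, so $a^i_t(x)\geq b^i(x,s-1)$.

For the second assertion, fix $k$ and $x$. We show by induction on $s$ that, with $v=m_k(x,s)$, some side $i$ satisfies $a^i_u(x)\geq v$ for all $u\in[v,s]$.

If $v=s$, take a side with the value $d(x,s)$. If $v<s$, then $v=m_k(x,s-1)$, and by the induction hypothesis some side $i$ is clean for $(k,x)$ at stage $s$. We are done unless $a^i_s(x)<v$. This inequality excludes (α) and (β), so (γ) holds with $a^i_t(x)<v$. Since side $i$ is clean, $t<v$. By (A3), side $1-i$ is clean for $(k,x)$ at stage $s$. Its value at stage $s$ is $d(x,s)\geq v$, which completes the induction.

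Now apply this to a $k$ with $m_k(x,s)=h(x,s)$. ∎

Call $(\ell,t)$ a *$k$-candidate* for $j=2e+i$ if $t\geq\max(\ell,m_k(\ell))$ and $a^i_t\restriction\ell$ meets $W_e$. The $k$-candidates form an $E_k$-r.e. set. Call $j$ *urgent* if, for some $k$, it has $k$-candidates with arbitrarily large $\ell$.

The next lemma is the only place where lowness is used. It combines lowness with the recursion theorem in the manner of Robinson's guessing technique (see [16, XI.3]).

**Lemma 6.3** *If all $E_k$ are low, then $Z$ can be chosen such that, for every $j$, the set $\{s:(j,s)\in Z\}$ is infinite iff $j$ is urgent.*

**Proof:** Let $(j,s)\in Z_q$ iff some number $\langle j,y\rangle$ enters $W_q$ at stage $s$. The construction with parameter $Z_q$ is recursive, uniformly in $q$. Consider the statement that, in this construction, $j$ has a $k$-candidate with $\ell\geq z$. As a predicate of $(q,j,z)$ it is r.e. in $E_k$, and hence recursive in $K$.

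Since there are only finitely many $k$, urgency is a $\Pi_2$ predicate of $(q,j)$. So there is a recursive $f$ such that the $j$-th column of $W_{f(q)}$ is infinite iff $j$ is urgent in the construction with $Z_q$. Choose $q$ with $W_q=W_{f(q)}$, and let $Z=Z_q$. ∎

For $n\geq3$ we use this set $Z$.

**Lemma 6.4** *Every requirement acts only finitely often. It is either satisfied at almost all stages or unsatisfied at almost all stages, and in the second case it is not urgent.*

**Proof:** We use induction on $j=2e+i$. The requirements $j'<j$ act finitely often, and $d(x,s)$ converges for each $x$. So there is a stage $s_0$ from which on no $j'<j$ acts and both $r_j$ and $a^i_s\restriction r_j$ are constant. We may assume $s_0\geq r_j\geq j$.

If $j$ is satisfied or adopts a pair at some stage $s>s_0$, then it is satisfied at all later stages and never acts again. So assume that neither happens. Then no pair is available to $j$ after stage $s_0$, and $j$ acts at $s>s_0$ iff $(j,s)\in Z$. By the choice of $Z$, it suffices to show that $j$ is not urgent.

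Suppose that $j$ has $k$-candidates with arbitrarily large $\ell$. Let $(\ell,t)$ be one with $\ell\geq s_0$. At every stage $s>t$ at which $a^i_t\restriction\ell$ meets $W_{e,s}$, conditions (A1) and (A2) hold, and so does (A3) for the index $k$. Thus

$(*)$ at every such stage, (A3) fails for some index $k'\neq k$.

For $n=1$ this is already a contradiction.

*Case $n=2$.* Let $k'$ be the other index. We show that $E_{k'}\leq_T E_k$. Given $z$, use $E_k$ to search for a $k$-candidate $(\ell,t)$ with $\ell\geq s_0$ and a stage $s>t$ such that

$$a^i_t\restriction\ell\text{ meets }W_{e,s}\qquad\text{and}\qquad m_{k'}(z,s)\leq t.$$

The search ends, since any candidate with $\ell\geq\max(s_0,m_{k'}(z))$ will do.

We claim that $E_{k'}\restriction z=E_{k',s}\restriction z$. If not, let $s'>s$ be the first stage at which $E_{k'}\restriction z$ changes, and consider any $x$.

- If $E_{k'}\restriction x$ changes at stage $s'$, then both sides are clean for $(k',x)$ at stage $s'$.
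- Otherwise $x<z$ and $m_{k'}(x,s')=m_{k'}(x,s)\leq t$.

So (A3) holds at stage $s'$, contrary to $(*)$. This proves the claim. Hence $E_{k'}\leq_T E_k$, a contradiction.

*Case $n\geq3$.* As $j$ is urgent, the stages $c>s_0$ at which it acts form an infinite recursive set. From such a stage $c$ on, the zone of $j$ contains $[r_j,c]$, so side $1-i$ has its default values there. Since $d(x,u)\geq m_{k'}(x,u)=m_{k'}(x,s)$ whenever $m_{k'}(x,s)\leq u\leq s$, we obtain:

$(**)$ if $r_j\leq x\leq c$ and $m_{k'}(x,s)\geq c$, then side $1-i$ is clean for $(k',x)$ at stage $s$.

Let $(\ell,t)$ be a $k$-candidate with $\ell\geq s_0$. Suppose that $c\leq t<c'$, where $c,c'>s_0$ are consecutive stages at which $j$ acts. We claim that

$$\min_{k'\neq k}m_{k'}(c)<c'.$$

If not, take $s>t$ so large that $a^i_t\restriction\ell$ meets $W_{e,s}$ and $m_{k'}(c,s)\geq c'$ for all $k'\neq k$. Consider $k'\neq k$ and $x\in[r_j,\ell)$ with $m_{k'}(x,s)>t$.

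- If $x\leq c$, then $(**)$ applies with $c$.
- If $x>c$, then $x<c'$ and $m_{k'}(x,s)\geq c'$, so $(**)$ applies with $c'$.

So (A3) holds at stage $s$, contrary to $(*)$. This proves the claim.

Given $z$, the oracle $E_k$ can find such a candidate with $c\geq z$. Then $c'>\min_{k'\neq k}m_{k'}(z)$. By Lemma 3.1, $E_{k'}\leq_T E_k$ for some $k'\neq k$, again a contradiction. ∎

We can now finish the proof of the theorem. By Lemma 6.4 and $r_j\geq j$, the limits $a^i=\lim_s a^i_s$ exist.

Let $j=2e+i$. If $a^i$ meets $W_e$, then $j$ is urgent. If $j$ is urgent, then it is satisfied at almost all stages. If it is satisfied at almost all stages, then the final $\sigma_j$ is an initial segment of $a^i$, so $a^i$ meets $W_e$. The three conditions are therefore equivalent.

In particular, $j$ is not urgent if $a^i$ does not meet $W_e$. This is (1). Since the truth value of "$j$ is satisfied at stage $s$" converges, the set $\{e:a^i\text{ meets }W_e\}$ is recursive in $K$. So $a^i$ is low.

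Finally, $b^i(x,s)\leq a^i_s(x)$ for all $s$. By Lemma 6.2, the limits $b^i(x)=\lim_s b^i(x,s)$ exist, are approximable from below, and satisfy (2). ∎

## 7 Infima and suprema of inference degrees

**Theorem 7.1** *Let $E_1,\dots,E_n$ be r.e., and low if $n\geq3$. There are low sets $A,B$ such that, for every function criterion $I$ and for $I=TxtEx$:*

(1) *$A,B\leq_I E_k$ for all $k$;*

(2) *if $D$ is $I$-ordinary and $A,B\leq_I D$, then $E_k\leq_T D$ for some $k$.*

*In particular, for $I\in\{EX,TxtEx\}$ and every set $D$,*

$$I[A]\cup I[B]\subseteq I[D]\quad\Longleftrightarrow\quad(\exists k)[\,I[E_k]\subseteq I[D]\,].$$

**Proof:** If one set in the list computes another, we may delete the first. So assume that the sets are pairwise Turing incomparable. Let $A,B$ be the graphs of the functions $a^0,a^1$ from Theorem 6.1. Part (1) follows from Lemma 5.2.

Under the hypothesis of (2), Lemma 5.4 shows that $D$ bounds $b^0$ and $b^1$. Hence $D$ bounds $h$, and Lemma 3.1 applies.

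The last statement follows from (1) and (2) when $D$ is $I$-ordinary. In the remaining case $I=EX$ and $D$ is high, and then both sides are true. ∎

We can now answer the question of the introduction. No lowness assumption is needed.

**Theorem 7.2** *Let $I$ be a function criterion or $TxtEx$. The r.e. sets $E_1,\dots,E_n$ have an infimum in the $I$-degrees iff one of them is $I$-below all the others.*

**Proof:** One direction is trivial. For the other, let $C$ represent an infimum. If $I$ is a function criterion and all $E_k$ are high, then they all have the same $I$-degree. In every other case $C$ is $I$-ordinary, by definition or by Lemma 5.5.

It suffices to show that $E_k\leq_T C$ for some $k$. Suppose not. By Sacks splitting there are low r.e. sets $L_k\leq_T E_k$ with $L_k\not\leq_T C$, for $k=1,\dots,n$. Apply Theorem 7.1 to $L_1,\dots,L_n$. The resulting sets $A,B$ are $I$-below every $E_k$, and therefore $I$-below $C$. By part (2), some $L_k$ is recursive in $C$, a contradiction. ∎

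**Remark:** The last paragraph applies to arbitrary oracles $X_1,\dots,X_n$. If they have an $I$-ordinary infimum $C$, then for some $k$ every r.e. set recursive in $X_k$ is recursive in $C$.

**Theorem 7.3** *For every $n\geq1$ there are low sets $A,B$ which have exactly $n$ minimal upper bounds in the $EX$-degrees and in the $TxtEx$-degrees, and at least $n$ in the degrees of every other function criterion. None of these structures is an upper semilattice.*

**Proof:** Apply Theorem 7.1 to pairwise Turing incomparable low r.e. sets $E_1,\dots,E_n$. Each $E_k$ is an upper bound of $A$ and $B$, and it is $I$-ordinary by Lemma 5.5. If $E_{k'}\leq_I E_k$, then $E_k$ bounds $m_{E_{k'}}$ by Lemma 5.4, so $E_{k'}\leq_T E_k$ and $k'=k$. Thus the $E_k$ are pairwise $I$-incomparable.

Suppose that $A,B\leq_I C\leq_I E_k$. By Lemma 5.5, $C$ is $I$-ordinary. So $E_{k'}\leq_T C$ for some $k'$. Then $E_{k'}\leq_I E_k$, hence $k'=k$, and $C$ has the same $I$-degree as $E_k$. Therefore each $E_k$ is a minimal upper bound.

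For $EX$ and $TxtEx$ there are no others, by the last statement of Theorem 7.1. For $n=2$ we obtain a pair without a supremum. ∎

All witnesses in these two proofs are low. So the degrees of low sets, and the degrees of sets recursive in $K$, also form neither an upper nor a lower semilattice.

## 8 Inference of r.e. sets from informant

For r.e. sets, $\leq_{InfEx}$ agrees with $\leq_T$ [10, Theorem 11.8], so our question makes sense here too. The answer is different. We use three known results. As in [10], a total function is *$\omega$-r.e.* if it has a recursive approximation that changes at most $x$ times at argument $x$.

- If $A\leq_{InfEx}E$, then $A'\leq_T E'$ or $K\leq_T E$ [10, Theorem 11.5].
- Let $A_s$ be a recursive approximation of $A$, and let $c_A(x)=\min\{s\geq x:A_s\restriction x=A\restriction x\}$. Then $A\leq_{InfEx}E$ iff some $E$-recursive function dominates all $\omega$-r.e. functions $f\leq c_A$ [10, Theorem 11.10].
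- A superlow r.e. set $E$ is *jump traceable*: there are uniformly r.e. sets $T_y$ and a recursive $w$ such that $|T_y|\leq w(y)$, and $\varphi^E_y(y)\in T_y$ whenever this value is defined [12, Section 8.4].

The case $E=\emptyset$ of the next theorem is [10, Theorem 11.12]. We follow that proof and add a count of the changes caused by $E$.

**Theorem 8.1** *If $E$ is r.e. and superlow, then for all $A$, $InfEx[A]\subseteq InfEx[E]$ iff $A\leq_T E$.*

**Proof:** For a partial function $\psi$, let $\psi^+(x)=\psi(x)+1$ if $\psi(x)$ is defined, and $\psi^+(x)=0$ otherwise.

*Claim.* There is a strictly increasing recursive $q$ such that, for every partial $E$-recursive $\psi$, the function $\psi^+$ has a recursive approximation with at most $q(x)$ changes at argument $x$.

*Proof:* Choose a recursive $y(e,x)$ such that $\varphi^E_{y(e,x)}(y(e,x))$ codes the initial segment of $E$ used by the computation $\varphi^E_e(x)$. Let $\psi=\varphi_e^E$. At stage $s$, look for a string $\alpha\preceq E_s$ that has appeared in $T_{y(e,x)}$ and satisfies $\varphi^\alpha_{e,s}(x)\!\downarrow$. Guess $\varphi_e^\alpha(x)+1$ if there is one, and $0$ otherwise.

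These guesses converge to $\psi^+(x)$. As $E$ is r.e., the stages at which a given $\alpha$ qualifies form an interval. So there are at most $2w(y(e,x))$ changes. Choose $q(x)\geq 2w(y(e,x))$ for all $e\leq x$. The finitely many values with $x<e$ can be given in advance. □

Now assume $A\leq_{InfEx}E$. Since $E$ is low, $A\leq_T K$. Fix a recursive approximation of $A$, and let $g\leq_T E$ dominate all $\omega$-r.e. functions below $c_A$. We may assume $g(z)\geq z$.

Let $\alpha_x$ be the longest common initial segment of the strings $A_s\restriction x$ with $2q(x)\leq s\leq g(2q(x))$. This sequence is $E$-recursive, and every initial segment of $A$ is extended by almost all $\alpha_x$. Call $x$ *final* if there is no $x'>x$ with $\alpha_x\preceq\alpha_{x'}$. Define

$$f(z)=\begin{cases}g(z)+1&\text{if }z=2q(x)\text{ for a final }x;\\ 0&\text{otherwise.}\end{cases}$$

Apply the claim to $\lambda x.\,g(2q(x))$ and to the partial function that searches for $x'>x$ with $\alpha_x\preceq\alpha_{x'}$. It follows that $f$ is $\omega$-r.e.

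If $x$ is final, then $\alpha_x\not\preceq A$. Since $2q(x)\geq x$, this gives $c_A(2q(x))>g(2q(x))$. Thus $f\leq c_A$, so $g$ dominates $f$, and only finitely many $x$ are final. By transitivity, almost every $\alpha_x$ is extended by infinitely many $\alpha_{x'}$, and is therefore an initial segment of $A$. Hence $A\leq_T E$. The converse is trivial. ∎

**Corollary 8.2** *If two superlow r.e. sets have an infimum in the Turing degrees, then it is also their infimum in the $InfEx$-degrees. There are r.e. sets which form a minimal pair of $InfEx$-degrees.*

**Proof:** The first part is immediate from Theorem 8.1. For the second, take a Turing minimal pair of r.e. sets [11, 18]. Below each of them, build a low simple set by the usual construction with permitting. The $e$-th lowness requirement is injured at most $e$ times, so the two new sets are superlow. They still form a Turing minimal pair, and their $InfEx$-degrees are nontrivial by Theorem 8.1 with $E=\emptyset$. ∎

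## 9 Conclusion and Open Problems

For function learning and for learning from text, the r.e. oracles have no infima beyond the trivial ones. The missing infima give rise to missing suprema, already among the low oracles. For learning from informant, the infima of superlow r.e. sets are preserved.

Several questions remain. Our permitting argument needs r.e. sets, while one half of the minimal pair in [10, Lemma 9.9] is not recursive in $K$. Do two sets recursive in $K$ ever form a minimal pair of $EX$-degrees? Can lowness be dropped from Theorem 7.1 when $n\geq3$? Is there a pair of $EX$-degrees with no minimal upper bound?

We do not know whether the $InfEx$-degrees form an upper semilattice. The conclusion of Theorem 8.1 fails for some r.e. sets [10, Theorem 12.6], and it would be interesting to determine exactly for which ones it holds.
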